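# Instance-Optimal Dynamic Regret, up to Logarithmic Factors, for Online Unichain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— In an online Markov decision process (MDP), the transition probabilities are known, but each reward function is disclosed only after the action is taken. Li and Li showed that their algorithm, Follow the Weighted Leader (FWL), has dynamic regret at most a constant times the total variation of the rewards. Their constant is at least a worst-case hitting time, while their lower bound does not depend on the transitions. This paper determines the best constant for every individual unichain MDP, up to logarithmic factors. We introduce the controllable bias span Γ, which measures how far the choice of actions can move the expected bias. We prove that FWL attains the asymptotic constant Γ + 2, without assuming a common recurrent state. We then prove that, on the same MDP, every online algorithm has constant Ω((Γ + 2)/ln³(L + 2)), where L is the largest bias span. Finally, we show by example that at least one logarithm in this comparison is necessary.**

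## I. Introduction

We study an MDP with fixed, known transition probabilities $P$ and arbitrary reward functions $r_1,\dots,r_T$. The decision maker learns $r_t$ after acting at time $t$. Its *dynamic regret* is the reward it loses against the best nonstationary policy chosen in hindsight. Changes in the environment are measured by the total variation

$$V_T=\sum_{t=1}^{T+1}\|r_t-r_{t-1}\|_\infty,\qquad r_0=r_{T+1}=0 .$$

Li and Li [1] considered unichain MDPs with $n$ states, one of which is recurrent under all policies. For FWL with parameter $\theta\in[0,1)$, they proved the regret bound

$$\Big(3\kappa+\frac{2+\kappa}{1-\theta}\Big)V_T,\qquad \kappa=\frac{2n}{1-\rho},\tag{1}$$

where $\rho$ is the largest probability of avoiding that state for $n$ steps. They also showed that a variation budget $K$ can force regret $K/4$. The linear dependence on the variation is therefore correct. The dependence on the MDP, however, is left open by a factor of order $\kappa$, which can be exponential in $n$.

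Slow mixing alone does not explain this dependence. A system driven by an uncontrollable price process may mix very slowly, and yet an action taken on an outdated forecast does no lasting harm. What should matter is the part of the system's memory that actions can influence.

We capture this part by the *controllable bias span* $\Gamma$. It is at most the largest bias span $L$, which is at most $\kappa$. Let $C_*(P)$ and $C^*(P)$ be the lower and upper limits of the minimax regret per unit of variation. Our main result is that every unichain $P$ with at least two actions satisfies

$$c_0\,\frac{\Gamma+2}{\ln^3(L+2)}\;\le\; C_*(P)\;\le\; C^*(P)\;\le\;\Gamma+2,\tag{2}$$

where $c_0>0$ is universal. The upper bound is attained by FWL. Thus the gap between the two bounds falls from order $\kappa$ to order $\ln^3(L+2)$, on each MDP separately.

Most of the work is in the lower bound. The transitions are given, so the hard instance must be built from rewards alone. We charge a toll for deviating from one policy and offer occasional reward pulses of uncertain length. We show that either the system cannot be steered in time for a pulse, or some toll makes it hard to decide whether to steer.

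### A. Related works

The closest work is [1], which builds on the online MDP model of [2]. The algorithm we analyze, and the idea of comparing total rewards with a sum of optimal gains, are from [1]. Time-varying transitions are treated in [3].

Later work has mostly changed the model or the benchmark. With unknown dynamics and bandit feedback, the variation-dependent bounds of [4], [5] grow polynomially in $T$. For known transitions with uniform mixing time $\tau$, [6] obtains regret $\tilde O(\sqrt{\tau T(1+\tau P_T)}+\tau^2P_T)$ against policy sequences of path length $P_T$. Receding-horizon methods are analyzed under contraction assumptions in [7], [8]. For episodic MDPs, [9] shows that the same variation can cause very different regret on two different MDPs. To our knowledge, no earlier work characterizes the coefficient of $V_T$ for a given MDP. For linear systems with quadratic costs, an analogous question is solved in [10] by $H_\infty$ methods.

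Our lower bound borrows three ideas. Paying in advance for a benefit of unknown duration is the multislope ski-rental problem [11]. Finding a single good price at a logarithmic loss is familiar from Stackelberg pricing [12]. Separating time scales by resolvents is standard in semigroup approximation theory [13].

### B. Notations

We write $\|\cdot\|_\infty$ for the largest absolute entry, $\mathrm{sp}(f)=\max f-\min f$ for the span, and $e$ for the all-ones vector. Distributions are row vectors, so $\mu f$ is the mean of $f$ under $\mu$.

## II. Problem formulation

The state space is $S=\{1,\dots,n\}$, the action space $A$ is finite with $|A|\ge2$, and the transition probabilities are $p_{ij}(a)$. At time $t$ the decision maker sees $s_t$, chooses $a_t$, earns $r_t(s_t,a_t)$, and is then shown the whole function $r_t$. The reward sequence is fixed in advance.

A *policy* is a map $\pi:S\to A$, with transition matrix $P_\pi$. A *strategy* $\sigma$ is any rule for choosing actions, possibly randomized and history-dependent. We write $\mathbb E_i^\sigma$ for expectation under $\sigma$ with $s_1=i$.

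### A. Performance metric

Let $J_T(\mathcal A)(i)$ be the expected total reward of an online algorithm $\mathcal A$ from state $i$. Let $J_T^*(i)$ be the maximum over all strategies when the rewards are known. The dynamic regret is $\|J_T^*-J_T(\mathcal A)\|_\infty$. For a budget $K$, define

$$\mathcal R(K)=\sup_T\ \inf_{\mathcal A}\ \sup_{\|r_t\|_\infty\le1,\ V_T\le K}\|J_T^*-J_T(\mathcal A)\|_\infty ,$$

$$C_*(P)=\liminf_{K\to\infty}\frac{\mathcal R(K)}K,\qquad C^*(P)=\limsup_{K\to\infty}\frac{\mathcal R(K)}K .$$

Here $\mathcal A$ may know $T$ and $K$, randomize, and use past states. Any guarantee $CV_T+o(V_T)$ that is uniform in $T$ must have $C\ge C^*(P)\geq C_*(P)$.

### B. Assumptions

**Assumption 1.** *For every policy $\pi$, the chain $P_\pi$ has one recurrent class.*

This is our only assumption. Periodicity and transient states are allowed, and we do not need the common recurrent state of [1].

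### C. Preliminaries: bias and controllable bias span

We use two standard facts about unichain MDPs [14, Ch. 8]. First, for each policy $\pi$ and reward $r$, the Poisson equation

$$g+h(i)=r(i,\pi(i))+(P_\pi h)(i),\qquad h(n)=0,$$

has a unique solution $(g_r^\pi,h_r^\pi)$, which is linear in $r$. Second, the Bellman equation

$$g+h(i)=\max_{a}\Big[r(i,a)+\sum_jp_{ij}(a)h(j)\Big],\qquad h(n)=0,\tag{3}$$

has a solution $(g_r^*,h_r^*)$, and in every solution $g$ equals $\max_\pi g_r^\pi$. A policy attaining all the maxima in (3) is called *greedy* for $r$.

The bias $h_r^*$ is unique too. If $h,h'$ are solutions with greedy policies $\pi,\pi'$, then $P_{\pi'}(h-h')\le h-h'\le P_\pi(h-h')$. So the maximizers of $h-h'$ form a closed set under $\pi$, and the minimizers form a closed set under $\pi'$. By Assumption 1 these sets intersect, and hence $h=h'$.

**Definition 1.** *With $\pi$ ranging over policies and $r$ over rewards with $\|r\|_\infty\le1$, let*

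$$L=\max_{\pi,r}\ \mathrm{sp}(h_r^\pi),\qquad \Gamma_t=\max_{i,\pi,r}\ \sup_{\sigma,\sigma'}\Big[\mathbb E_i^\sigma h_r^\pi(s_t)-\mathbb E_i^{\sigma'}h_r^\pi(s_t)\Big].$$

*The controllable bias span is $\Gamma=\limsup_{t\to\infty}\Gamma_t$.*

These quantities depend only on $P$, and $\Gamma_t\le L$. While $L$ compares arbitrary states, $\Gamma_t$ compares only distributions that can be reached at the same time from the same start.

## III. Online Algorithm

We use FWL from [1]. As in the analysis there, the chosen policy must be greedy at every state, including transient ones.

**Algorithm 1: FWL with parameter $\theta\in[0,1)$**

1. Set $\hat r_1=0$.
2. At time $t$, act according to a policy $\pi_t$ that is greedy for $\hat r_t$.
3. After seeing $r_t$, set $\hat r_{t+1}=(1-\theta)r_t+\theta\hat r_t$.

Each step solves one average-reward MDP. The algorithm does not use $T$, $V_T$, $L$ or $\Gamma$. In the analysis we reset the unused final forecast to $\hat r_{T+1}=0$.

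## IV. Regret Analysis

We state the upper bounds and the lower bound first, and prove them afterwards.

### A. Regret Upper Bounds

**Theorem 1.** *Under Assumption 1, for every horizon and reward sequence,*

$$\|J_T^*-J_T(FWL)\|_\infty\le 2\sum_{t=1}^T\|r_t-\hat r_t\|_\infty+\sum_{t=1}^T\Gamma_{t+1}\|\hat r_{t+1}-\hat r_t\|_\infty .$$

This improves each of the three terms in Theorem 1 of [1].

1) **Reward fluctuation.** The term $\kappa\sum_t\|r_{t+1}-r_t\|_\infty$ disappears.

2) **Forecast error.** Its coefficient falls from $2+\kappa$ to $2$.

3) **Forecast fluctuation.** Its coefficient falls from $\kappa$ to $\Gamma_{t+1}$. To compare them, suppose every policy reaches a fixed state $j$ within expected time $\tau_{\rm hit}$ from every start. The difference $h_r^\pi(i)-h_r^\pi(j)$ is the expected sum of $r-g_r^\pi$ until then. For $\|r\|_\infty\le1$ it lies in $[-(1+g_r^\pi)\tau_{\rm hit},(1-g_r^\pi)\tau_{\rm hit}]$, so

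$$\Gamma_t\le L\le2\tau_{\rm hit}.\tag{4}$$

Under the assumptions of [1] we may take $\tau_{\rm hit}=n/(1-\rho)$, which gives $L\le\kappa$.

The next corollary, proved in Appendix A, replaces (1).

**Corollary 1.** *Under Assumption 1, the dynamic regret of FWL is at most*

$$\Big(\sup_t\Gamma_t+\frac2{1-\theta}\Big)V_T .$$

*For each $\varepsilon>0$ it is also at most $\big(\Gamma+\varepsilon+\frac2{1-\theta}\big)V_T+C_\varepsilon\max_t\|r_t\|_\infty$, where $C_\varepsilon$ depends only on $P$ and $\varepsilon$. In particular, $C^*(P)\le\Gamma+2$.*

### B. Fundamental Lower Bound

**Theorem 2.** *There is a universal constant $c_0>0$ such that every $P$ satisfying Assumption 1 has*

$$C_*(P)\ge c_0\,\frac{\Gamma+2}{\ln^3(L+2)} .$$

Together with Corollary 1, this proves (2). An algorithm designed for one particular MDP, and told $T$ and $K$, can improve on the asymptotic constant of FWL with $\theta=0$ by at most a factor $O(\ln^3(L+2))$.

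**Remark 1.** *Theorem 2 concerns large budgets and long horizons. The hard sequences have length $O(K)$, with a constant that depends on $P$. We do not claim optimality for every pair $(T,K)$, and we have not optimized $c_0$.*

### C. Proof of Theorem 1

The proof has two steps.

**Step 1: Describe how the optimal bias changes.**

**Lemma 1.** *For any rewards $r,v$, the vector $h_v^*-h_r^*$ is a convex combination of vectors $h_{v-r}^\pi$.*

*Proof.* A policy $\pi$ is greedy for $r$ exactly when $(g_r^\pi,h_r^\pi)$ solves (3). This is a finite system of weak linear inequalities in $r$, and on its solution set $h_r^*=h_r^\pi$. These finitely many polyhedra cover the reward space. Split the segment from $r$ to $v$ into finitely many pieces, each inside one polyhedron, and add the increments. □

**Step 2: Evaluate both strategies with the same potential.** Take any scalars $g_t$ and vectors $f_t$ with $f_1=f_{T+1}=0$. Define the *gap*

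$$\Delta_t(i,a)=g_t+f_t(i)-\hat r_t(i,a)-\sum_jp_{ij}(a)f_t(j).$$

Telescoping gives, for every strategy $\sigma$,

$$\mathbb E_i^\sigma\sum_{t=1}^T\hat r_t(s_t,a_t)=\sum_{t=1}^T\Big[g_t+\mathbb E_i^\sigma(f_{t+1}-f_t)(s_{t+1})-\mathbb E_i^\sigma\Delta_t(s_t,a_t)\Big].\tag{5}$$

Choose $g_t=g^*_{\hat r_t}$ and $f_t=h^*_{\hat r_t}$. Then $\Delta_t\ge0$, with equality on the actions of FWL. Subtract (5) for FWL from (5) for an optimal offline strategy. By Lemma 1 and Definition 1, the difference is at most $\sum_t\Gamma_{t+1}\|\hat r_{t+1}-\hat r_t\|_\infty$. Replacing $\hat r_t$ by $r_t$ changes each of the two totals by at most $\sum_t\|r_t-\hat r_t\|_\infty$. □

### D. Proof of Theorem 2

The proof has four steps.

1. Reduce $\Gamma$ to a seminorm that measures steering away from equilibrium.
2. Find a reward whose mean can be steered and then changes slowly.
3. Convert a game with one reward pulse into a regret lower bound.
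4. Choose the toll and the pulse length in that game.

Write $C_*=C_*(P)$ and $\lambda=4\ln(L+2)>2$. We will use

$$C_*\ge1/2,\tag{6}$$

which follows from the construction in [1]. At each step, give reward 1 to one of two actions chosen by a fair coin, and 0 to all others. Then $V_T\le T+1$ and the expected regret is at least $T/2$.

**Step 1: Steering away from equilibrium.** Consider the chain in which actions are uniformly random. Its closed sets are closed under every policy, so it has a single recurrent class $X$, and $X$ contains the recurrent class of every policy. Let $d$ be its period and $X_c$ its cyclic classes, with indices modulo $d$. Every action moves $X_c$ into $X_{c+1}$.

Fix a policy $\pi$ and put $Q=P_\pi$. Let $\nu_c$ be the stationary distribution of $Q$ conditioned on $X_c$, so that $\nu_cQ=\nu_{c+1}$. Let $\delta_s$ be the point mass at $s$. For $s\in X_c$,

$$\sup_{j\ge0}\Big\|\frac1W\sum_{k<W}\delta_sQ^{j+kd}-\nu_{c+j}\Big\|_1\to0\qquad(W\to\infty).\tag{7}$$

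For $j=0$, this is the Cesàro convergence of $\delta_sQ^k$ restricted to $X_c$. Applying $Q^j$ does not increase the distance.

A *deviation* is a step at which $a_t\ne\pi(s_t)$. A *preparation for class $c$* is a strategy run for some number $k\ge0$ of steps from the initial distribution $\nu_{c-k}$. We record it as $(\mu,N)$, where $\mu$ is the final state distribution and $N$ is the expected number of deviations. Define the seminorm

$$w(f)=w_\pi(f)=\sup\big\{|(\mu-\nu_c)f| : c\in\mathbb Z,\ (\mu,N)\text{ a preparation for class }c\big\}.$$

Clearly $w(f)\le\mathrm{sp}(f)$. Following $\pi$ for one more step turns $(\mu,N)$ into the preparation $(\mu Q,N)$ for class $c+1$. Hence $w(Qf)\le w(f)$.

**Lemma 2.** *There are a policy $\pi$ and a reward $r$ with $\|r\|_\infty\le1$ such that $\Gamma\le2w_\pi(h_r^\pi)+4C_*$.*

The proof is in Appendix B. From now on we fix this $\pi$ and $r$, and write $h=h_r^\pi$.

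**Step 2: Select a time scale.** The next lemma is proved in Appendix C.

**Lemma 3.** *There are $y\in\mathbb R^n$ with $\|y\|_\infty\le1$ and $H\in(0,(L+2)^2]$ such that, with $\alpha=w(y)$,*

$$w(y-Qy)\le4\alpha/H,\qquad w(h)\le6+\lambda\alpha H .$$

Thus the mean of $y$ can be displaced by about $\alpha$, and under $\pi$ the displacement lasts for order $H$ steps. It remains to bound $\alpha H$ in terms of $C_*$.

**Step 3: The pulse game.** In this step, $y$ is any vector with $\|y\|_\infty\le1$, and $b$ is any number with $b\ge w(y-Qy)$. Every preparation for class $c$ satisfies

$$(\mu-\nu_c)Q^jy\ge(\mu-\nu_c)y-jb\qquad(j\ge0).\tag{8}$$

Define the profit from steering at price $z\ge0$ per deviation by

$$p_c(z)=\sup\big\{(\mu-\nu_c)y-zN : (\mu,N)\text{ a preparation for class }c\big\}.$$

The function $p_c$ is nonincreasing, takes values in $[0,w(y)]$, and tends to $p_c(0)$ as $z\downarrow0$. Coupling a preparation with $\pi$ until its first deviation gives $(\mu-\nu_c)y\le2N$. This and (8) yield

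$$p_c(z)=0\ \text{ for }z\ge2,\qquad p_{c+j}(z)\ge p_c(z)-jb\ \text{ for }j\ge0.\tag{9}$$

Now start a strategy $\sigma$ at time 0 from $\nu_c$. Let $Y_j=\mathbb E^\sigma y(s_j)-\nu_{c+j}y$, and let $N_j$ be its expected number of deviations before time $j$. Its first $j$ steps form a preparation, so

$$Y_j\le p_{c+j}(z)+zN_j.\tag{10}$$

Fix a class $c$, a toll $\beta>0$, and a random pulse length $M\in\{1,\dots,\bar M\}$. Define

$$\mathrm{Off}=\mathbb E_M\Big[Mp_c(\beta/M)-\frac{bM^2}2\Big],\qquad \mathrm{On}=\sup_\sigma\ \mathbb E_M\Big[\sum_{j<M}Y_j-\beta N_M\Big].$$

The strategy in the second expression does not know $M$.

**Lemma 4.** $C_*\ge(\mathrm{Off}-\mathrm{On})/2$.

*Proof.* Assume $\mathrm{Off}>\mathrm{On}$ and fix a small $\varepsilon>0$. For each value of $M$, choose a preparation for class $c$, of duration $k_M$, with

$$M(\mu-\nu_c)y-\beta N\ge Mp_c(\beta/M)-\varepsilon .$$

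Put $q=\beta/(\beta+2\bar M)$ and $\bar y=\mathbb E_M\sum_{j<M}\nu_{c+j}y$. Let $W$ be a large integer exceeding $\bar M$ and all the $k_M$.

*The rewards.* Start in $X_c$ and play $R$ independently generated rounds of length $3dW$. Every round then starts in $X_c$. A round contains a pulse with probability $q$ and is otherwise *empty*. The pulse has length $M$ and starts at an independent offset $D$, uniform on $\{dW,d(W+1),\dots,d(2W-1)\}$. Set

$$r_t(s,a)=-\beta\,\mathbf 1[a\ne\pi(s)]+y(s)\,\mathbf 1[t\text{ lies in a pulse}].$$

*An offline strategy.* Follow $\pi$, except during the $k_M$ steps before a pulse, when the chosen preparation is run. By (7), the state distribution at offset $D-k_M$, averaged over $D$, tends to $\nu_{c-k_M}$ as $W\to\infty$. This holds uniformly in the first state of the round. The total reward of the preparation and the pulse is bounded independently of $W$. So by (8), for large $W$, the expected reward per round is at least

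$$q(\bar y+\mathrm{Off}-2\varepsilon).$$

*Any online algorithm.* Condition on the history at the start of a round. Let $\zeta$ be the probability that the algorithm deviates at least once if this round is empty. Its expected reward in an empty round is at most $-\beta\zeta$. For a round with a pulse, define

$$\phi(s)=\sup_\sigma\mathbb E_M\,\mathbb E^\sigma\Big[\sum_{j<M}\big(y(s_j)-\beta\mathbf 1[a_j\ne\pi(s_j)]\big)\,\Big|\,s_0=s\Big].$$

Then $\|\phi\|_\infty\le\bar M$. Since strategies may depend on the initial state, $\nu_c\phi=\bar y+\mathrm{On}$.

The length $M$ is independent of $D$ and of the history up to offset $D$. While the pulse lasts, the rewards shown to the algorithm do not depend on $M$. Its conditional expected reward during the pulse is therefore at most $\phi(s_D)$, where $s_D$ is the state at offset $D$. Outside the pulse its rewards are nonpositive.

Before offset $D$ the algorithm acts as in an empty round. Hence $s_D$ can be coupled with the state reached under $\pi$ so that they differ with probability at most $\zeta$. By (7), for large $W$,

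$$\mathbb E\,\phi(s_D)\le\bar y+\mathrm{On}+\varepsilon+2\bar M\zeta .$$

Since $2\bar Mq=(1-q)\beta$, the terms in $\zeta$ cancel. The expected reward per round is at most $q(\bar y+\mathrm{On}+\varepsilon)$.

*The budget.* The expected regret is at least $qR(\mathrm{Off}-\mathrm{On}-3\varepsilon)$. Now let $R\to\infty$ with everything else fixed. With probability $1-o(1)$ there are at most $(1+\varepsilon)qR$ pulses, and every reward sequence gives regret $O(R)$. So for each algorithm some sequence satisfies

$$V_T\le2(1+\varepsilon)qR+2\beta,\qquad \text{regret}\ge qR(\mathrm{Off}-\mathrm{On}-3\varepsilon)-o(R),$$

where the $o(R)$ term does not depend on the algorithm. Dividing the rewards by $1+\beta$ puts them in $[-1,1]$ and scales both quantities equally. For each budget $K$ take the largest $R$ that fits, and finally let $\varepsilon\downarrow0$. □

**Step 4: Choose the toll and the pulse length.**

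**Lemma 5.** *The quantities in Lemma 3 satisfy $\alpha H\le10^6\lambda^2C_*$.*

*Proof.* If $\alpha H\le6400\lambda$, the claim follows from (6). Otherwise $H>3200\lambda$, because $\alpha\le2$. Put $b=4\alpha/H<1$ and $\ell=\lfloor H/(3200\lambda)\rfloor$. Then

$$\ell\ge\frac H{6400\lambda},\qquad b\ell\le\frac\alpha{800\lambda},\qquad \ln\frac3b=\ln\frac{3H^2}{4\alpha H}\le\lambda.\tag{11}$$

By Lemma 4, it suffices to find a pulse game with $\mathrm{Off}-\mathrm{On}\ge\ell\alpha/(64\lambda)$. Replacing $y$ by $-y$ if needed, we may assume $\max_cp_c(0)=\alpha$.

*Case 1: $p_c(b)\le\alpha/2$ for all $c$.* Here steering is too slow to be done during the pulse. Choose $c$ with $p_c(0)=\alpha$, and let $M=\ell$. By (10) and $N_j\le j$, we have $\mathrm{On}\le\ell\alpha/2+b\ell^2/2$ for every toll. As $\beta\downarrow0$, $\mathrm{Off}$ tends to $\ell\alpha-b\ell^2/2$. By (11), a small toll gives $\mathrm{Off}-\mathrm{On}\ge\ell\alpha/4$.

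*Case 2: $p_{c_1}(b)>\alpha/2$ for some $c_1$.* Let

$$I_c=\int_b^3p_c(z)\,\frac{dz}z\ \in[0,\alpha\lambda].$$

Consider the classes $c=c_1+3\ell i$ for $0\le i<\lceil64\lambda\rceil$. Their increments $I_{c+3\ell}-I_c$ telescope, so one increment is at most $\alpha/64$. Fix that $c$. By (9) and (11),

$$p_c(b)\ge\alpha/2-192\lambda\ell b\ge\alpha/4 .$$

Define $\psi(z)=p_c(2z)+3p_c(2z/3)-4p_{c+3\ell}(z)$. We change variables and use that $p_c$ is nonincreasing and vanishes on $[2,\infty)$:

$$\begin{aligned}\int_b^3\psi(z)\frac{dz}z&=3\int_{2b/3}^bp_c(z)\frac{dz}z-\int_b^{2b}p_c(z)\frac{dz}z-4(I_{c+3\ell}-I_c)\\&\ge p_c(b)\ln\frac{27}{16}-\frac\alpha{16}\ \ge\ \frac\alpha{16}.\end{aligned}$$

By (11), some $z\in[b,3]$ has $\psi(z)\ge\alpha/(16\lambda)$.

Take $\beta=2\ell z$, and let $M$ be $\ell$ or $3\ell$ with equal probability. Then

$$\mathrm{Off}=\frac\ell2p_c(2z)+\frac{3\ell}2p_c(2z/3)-\frac52b\ell^2 .$$

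The objective defining $\mathrm{On}$ is

$$\sum_{j<\ell}Y_j+\frac12\sum_{\ell\le j<3\ell}Y_j-\ell z(N_\ell+N_{3\ell}).$$

By (9) and (10), $Y_j\le p_{c+3\ell}(z)+3\ell b+zN_j$ for $j<3\ell$. Since $N_j$ is nondecreasing, the terms $zN_j$ contribute at most $\ell z(N_\ell+N_{3\ell})$. Hence $\mathrm{On}\le2\ell p_{c+3\ell}(z)+6b\ell^2$, and

$$\mathrm{Off}-\mathrm{On}\ge\frac\ell2\psi(z)-9b\ell^2\ge\frac{\ell\alpha}\lambda\Big(\frac1{32}-\frac9{800}\Big)\ge\frac{\ell\alpha}{64\lambda}.\qquad□$$

Finally, Lemmas 2, 3 and 5 and inequality (6) give

$$\Gamma+2\le14+(2\cdot10^6\lambda^3+4)C_*\le3\cdot10^6\lambda^3C_* .$$

This proves Theorem 2. □

## V. Examples

We give three examples. The first shows that $\Gamma$ can be far below $L$. The other two examine the two ends of (2).

**Example 1: Weak actions.** Suppose any two rows of any $P_\pi$ are within total variation distance $1-1/\tau$. Suppose also that changing the action at a state moves the next-state distribution by at most $\eta$ in that distance.

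The Poisson equation gives $L\le2+(1-1/\tau)L$, so $L\le2\tau$. By induction on time, the state distribution under any strategy stays within $\eta\tau$ of the distribution under a fixed policy from the same start. Therefore

$$\Gamma_t\le\min\{2\tau,\ 4\eta\tau^2\}.$$

If $\eta\le\tau^{-2}$, FWL with $\theta=0$ has regret at most $6V_T$, however large $n$, $\tau$ and $\kappa$ are.

**Example 2: The upper bound is tight up to a constant.** Let the states and actions be $\pm1$, and let $\tau$ be an even positive integer. With probability $1/\tau$ the state is redrawn with mean $a/2$, and otherwise it stays put. Any two rows of $P_\pi$ are within distance $1-1/(2\tau)$, so $\Gamma\le L\le4\tau$.

Take $\pi\equiv-1$ and $y(s)=s$. Then $p_c(0)=1$ and $Y_j\le j/\tau$, and we may take $b=1/\tau$. Lemma 4 with $M=\tau/2$ and $\beta\downarrow0$ gives $C_*\ge\tau/8$. Hence $C_*$, $C^*$ and $\Gamma+2$ all have order $\tau$.

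**Example 3: A logarithm is necessary.** Let the states be $0,\dots,k$ with $k\ge1$, and put $\tau=2^k$. There are two actions.

- *Hold* moves from $j\ge1$ to $j-1$ with probability $1/\tau$, and otherwise stays. At state 0 it always stays.
- *Jump* moves from $j<k$ to $j+1$ or to 0 with equal probability. From $k$ it moves to 0.

State 0 is recurrent under every policy, so both assumptions of [1] hold.

**Proposition 1.** *This MDP has $\Gamma\ge k\tau/3$, $L\le4(k\tau+1)$ and $C^*(P)\le30\tau$. Hence $C^*(P)=O(\Gamma/\ln(L+2))$.*

The proof is in Appendix D. It follows that the exponent 3 in Theorem 2 cannot be replaced by any number below 1.

## VI. Conclusion

For every unichain MDP, the controllable bias span determines the asymptotic dynamic regret per unit of reward variation up to a factor $O(\ln^3(L+2))$, and FWL is optimal within that factor.

The best exponent of the logarithm lies between 1 and 3 and remains open. Other open questions are whether FWL is always within a universal constant of optimal, and how the minimax regret of a given MDP behaves when the budget is comparable to the horizon.

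## Appendix

### A. Proof of Corollary 1

Put $r_t=0$ for $t\le0$, and $\omega_j=(1-\theta)\theta^{j-1}$ for $j\ge1$. Then $\hat r_t=\sum_j\omega_jr_{t-j}$ for $t\le T$. Since $\sum_{t=1}^T\|r_t-r_{t-j}\|_\infty\le jV_T$,

$$\sum_{t=1}^T\|r_t-\hat r_t\|_\infty\le\frac{V_T}{1-\theta}.$$

The sequence $(\hat r_1,\dots,\hat r_T,0)$ is a convex combination of the sequences $(r_{1-j},\dots,r_{T-j},0)$. Each of these has variation at most $V_T$, so $\sum_{t=1}^T\|\hat r_{t+1}-\hat r_t\|_\infty\le V_T$. Theorem 1 now gives the first bound.

Only finitely many $t$ have $\Gamma_{t+1}>\Gamma+\varepsilon$, and each contributes at most $2L\max_t\|r_t\|_\infty$. This gives the second bound. Taking $\theta=0$ and $\varepsilon\downarrow0$ gives $C^*(P)\le\Gamma+2$. □

### B. Proof of Lemma 2

Let $(Bf)(i)=\max_a\sum_jp_{ij}(a)f(j)$. Then $B^kf(i)$ is the largest mean of $f$ attainable $k$ steps after state $i$. We need two facts.

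*(a) The probability that $s_t\notin X$ tends to zero, uniformly over strategies.* The vectors $B^k\mathbf 1_{S\setminus X}$ decrease to a fixed point $f$ of $B$ that vanishes on $X$. Then $f=P_{\pi'}f$ for some policy $\pi'$. By Assumption 1, $f$ is constant, so $f=0$.

*(b) For every $\pi$, $f$ and $c$, $\ \lim_k\max_{X_{c-k}}B^kf\le\nu_cf+w_\pi(f)$.* Let $\overline m_k$ and $\underline m_k$ be the maximum and minimum of $B^kf$ on $X_{c-k}$. The first is nonincreasing in $k$ and the second is nondecreasing. For some multiple $k_0$ of $d$ and some $\gamma>0$, uniformly random actions connect any two states of one cyclic class in $k_0$ steps with probability at least $\gamma$. Thus

$$\underline m_{k+k_0}\ge\gamma\overline m_k+(1-\gamma)\underline m_k,$$

and the two limits agree. Since $\underline m_k\le\nu_{c-k}B^kf\le\nu_cf+w_\pi(f)$, fact (b) follows.

The maximum over $r$ in Definition 1 is attained at a vertex of the unit cube. So one fixed triple $(i,\pi,r)$ attains the limit superior $\Gamma$. Put $h=h_r^\pi$ and $u(s)=r(s,\pi(s))$. For a vector $f$, let $\bar f$ equal $\nu_cf$ on $X_c$ and 0 outside $X$.

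Condition on the state at a large fixed time, which lies in $X$ with probability near 1 by (a). Apply (b) to $h$ and $-h$ over the remaining steps. This gives

$$\limsup_t\ \sup_\sigma\big|\mathbb E_i^\sigma h(s_t)-\mathbb E_i^\sigma\bar h(s_t)\big|\le w(h).$$

Hence $\Gamma\le2w(h)+\Gamma'$, where

$$\Gamma'=\limsup_t\ \sup_{\sigma,\sigma'}\big[\mathbb E_i^\sigma\bar h(s_t)-\mathbb E_i^{\sigma'}\bar h(s_t)\big].$$

This term reflects an irreversible choice of phase on entering $X$. We show that $\Gamma'\le4C_*$.

For $0\le k<d$, let $F_k$ equal $\sum_{j<k}\nu_{c+j}u$ on $X_c$ and 0 outside $X$. By the Poisson equation, $F_k=\nu_ch-\nu_{c+k}h+kg_r^\pi$ on $X_c$. So $\frac1d\sum_kF_k-\bar h$ is constant on $X$. Given $\varepsilon>0$, fact (a) therefore provides $t,k,\sigma,\sigma'$ such that

$$\mathbb E_i^\sigma F_k(s_t)-\mathbb E_i^{\sigma'}F_k(s_t)\ge\Gamma'-\varepsilon,$$

and such that $s_t\notin X$ has probability at most $\varepsilon$ under every strategy.

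Draw one fair sign $\xi$. Use zero rewards before time $t$, followed by $R$ blocks of length $d$. In each block the reward is $\xi\bar u(s)$ for the first $k$ steps and zero afterwards. The variation is at most $2R$. When $s_t\in X$, the total reward is $R\xi F_k(s_t)$, whatever actions follow.

For an online algorithm, $s_t$ is independent of $\xi$, so its expected reward is at most $Rd\varepsilon$. An offline strategy uses $\sigma$ if $\xi=1$ and $\sigma'$ otherwise. It earns at least $R(\Gamma'-\varepsilon)/2-Rd\varepsilon$ in expectation. Letting $R\to\infty$ and then $\varepsilon\downarrow0$ gives $C_*\ge\Gamma'/4$. □

### C. Proof of Lemma 3

Let $Z=I-Q$ and $u(s)=r(s,\pi(s))$, so that $Zh=u-g_r^\pi e$. For $x\ge0$ define

$$G_x=(I+xZ)^{-1}=\frac1{1+x}\sum_{k\ge0}\Big(\frac x{1+x}\Big)^kQ^k .$$

This is an average of powers of $Q$, so it does not increase $\|\cdot\|_\infty$, $\mathrm{sp}$ or $w$. From $xZG_x=I-G_x$ and $\frac d{dx}G_x=-ZG_x^2$ we get

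$$\frac d{dx}\big(x^2G_x^2\big)=2xG_x^3,\qquad \frac d{dx}G_x^2=-2G_x^3Z.\tag{12}$$

Put $\bar x=(L+2)^2$. Let $H\in(0,\bar x]$ maximize $x\,w(G_x^3u)$, and set $y=G_H^3u$. Then $\|y\|_\infty\le1$, and the maximum value is $\alpha H$.

Integrating the first identity in (12) over $[0,H]$ gives $H^2w(G_H^2u)\le2\alpha H^2$. Therefore

$$w(Zy)=\frac1H\,w\big((I-G_H)G_H^2u\big)\le\frac{4\alpha}H .$$

The second identity gives

$$h=G_{\bar x}^2h+2\int_0^{\bar x}G_x^3(u-g_r^\pi e)\,dx .$$

Since $w(G_x^3u)\le\min\{2,\alpha H/x\}$, the second term has seminorm at most $4+2\alpha H\ln\bar x=4+\lambda\alpha H$.

For the first term, note that $\|h\|_\infty\le L$. Solving the Poisson equation with reward $h$ gives $h=g'e+Zh'$ with $\mathrm{sp}(h')\le L^2$. Hence

$$w(G_{\bar x}^2h)\le\mathrm{sp}(G_{\bar x}Zh')=\frac{\mathrm{sp}\big((I-G_{\bar x})h'\big)}{\bar x}\le\frac{2L^2}{\bar x}\le2 .$$

Adding the two bounds completes the proof. □

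### D. Proof of Proposition 1

*The bound on $L$.* Under any policy, within expected time $k\tau$ the chain reaches 0 or a state where it jumps. A jump leads to 0 with probability at least $1/2$. So 0 is reached within expected time $2(k\tau+1)$, and (4) applies.

*The bound on $\Gamma$.* For the policy that always holds and the reward $\mathbf 1[j\ge1]$, the bias is $j\tau$ up to an additive constant. From state 0, always holding stays at 0. Jumping below $k$ and holding at $k$ alternates stays at $k$ of mean length $\tau$ with absences of mean length at most $2^{k+1}$. It is therefore at $k$ for at least a third of the time in the long run, and $\Gamma\ge k\tau/3$.

*The bound on $C^*$.* Given a reward $r$, put $g=g_r^*$ and define

$$f(0)=0,\qquad f(j+1)=2\big(f(j)+g-r(j,\text{jump})\big)\quad(j<k).$$

Let $\Delta$ be the gap of $(g,f)$ for $r$, as in Section IV-C. Then $\Delta(j,\text{jump})=0$ for $j<k$. Set $D_j=\tau\Delta(j,\text{hold})$ for $j\le k$, and $D_{k+1}=\Delta(k,\text{jump})$.

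If $i$ is the first state at which a policy holds, its gain is $g$ minus a positive multiple of $D_i$. The same is true with $i=k+1$ if it never holds. So all the $D_i$ are nonnegative and at least one is zero. In particular, $\Delta\ge0$.

Define $v(j)=\min_{j\le i\le k+1}2^{j+1-i}D_i$, and note that $v(0)=0$. Let $\pi_r$ hold at $j$ when $v(j)=2D_j$, and jump otherwise. The gap of $(g,f-v)$ is nonpositive on the actions of $\pi_r$:

- If it holds at $j\ge1$, the gap is $(D_j+v(j-1)-v(j))/\tau\le0$, because $v(j-1)\le D_j$.
- If it holds at 0, the gap is $D_0/\tau=0$.
- If it jumps at $j<k$, the gap is $v(j+1)/2-v(j)=0$.
- If it jumps at $k$, the gap is $D_{k+1}-v(k)=0$.

As functions of $r$ in the infinity-norm, $g$ is 1-Lipschitz and $f$ is $4\tau$-Lipschitz. It follows that each $D_i$ is $10\tau$-Lipschitz and $f-v$ is $24\tau$-Lipschitz. All of them vanish at $r=0$.

At time $t$, play $\pi_{\hat r_t}$ with $\hat r_t=r_{t-1}$, and set $\hat r_{T+1}=0$. Apply (5) to the offline optimum with the potentials $f$, and to this algorithm with the potentials $f-v$. The regret is at most $(2+4\tau+24\tau)V_T\le30\tau V_T$. □
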